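# A Short Proof of the Recovery of the Analytic Center in Perturbed Quadratic Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a point has Newton proximity less than $\epsilon<1$ to the analytic center of a bounded, strictly feasible system of convex quadratic inequalities. Given one more such inequality, with nonzero gradient at the point, Sanchez, Oliveira and dos Santos found an explicit shift of its right-hand side that keeps the proximity below $\sqrt\epsilon$. We prove their theorem, with the same shift and the same bound, by completing one square. The argument also covers a vanishing gradient and finitely many inequalities added at once.

**Keywords:** analytic center, convex quadratic inequalities, Newton decrement, shifting

## 1. Introduction

An interior-point method that introduces constraints one at a time needs a well-centered point after each addition. The current iterate can serve again if the incoming constraint is first relaxed, and the question is how much relaxation is enough.

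Den Hertog [2] studied how the center responds when constraints are shifted, added or removed. Atkinson and Vaidya [1] based a cutting plane method on analytic centers and relaxed linear cuts. Feijoo, Sanchez and Gonzaga [3] showed how to perturb a hyperplane added to a polytope so that a given point stays nearly centered. Luo and Sun [5] analyzed column generation for convex quadratic feasibility problems, and Sharifi Mokhtarian and Goffin [9] treated quadratic cuts through the current point.

Sanchez, Oliveira and dos Santos [8] carried the result of [3] over to quadratic regions, and theirs is the only earlier proof of that theorem known to us. It has two stages. The first bounds the proximity for a weighted barrier, using the monotonicity of matrix inversion and a Sherman–Morrison expansion. The second removes the weight by another Sherman–Morrison expansion.

Here both stages are read off a single formula, and no updated Hessian is ever inverted. The ingredients are standard. Writing the squared Newton decrement as a maximum is a familiar device; see, for example, Nesterov [6]. Discarding a positive semidefinite part of a Hessian is usual in path-following theory; see [7] and [4, Section 4.3]. The shift is due to [8], as is the observation that a slack proportional to the weight leaves the gradient unchanged. Our contribution is to make that observation first, so that the rank-one computations become unnecessary.

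Section 2 fixes the notation and the claim. Section 3 contains the proof. Section 4 gives two applications, and Section 5 concludes.

## 2. The Problem

Let

$$f_i(x)=\tfrac12x^TQ_ix+a_ix-b_i,\qquad i=0,1,\dots,m,$$

where each $Q_i\in\Re^{n\times n}$ is symmetric positive semidefinite, $a_i$ is a row vector and $b_i\in\Re$. The initial region is $S=\{x: f_i(x)\le0,\ i=1,\dots,m\}$, and $f_0$ is the constraint to be added. Throughout, the set

$$int(S)=\{x: f_i(x)<0,\ i=1,\dots,m\}$$

is assumed nonempty and bounded. On this set define

$$P(x)=-\sum_{i=1}^m\ln(-f_i(x)),\qquad g=\nabla P,\qquad H=\nabla^2P=\sum_{i=1}^m\left(\frac{\nabla f_i\nabla f_i^T}{f_i^2}+\frac{Q_i}{-f_i}\right).$$

The matrix $H(x)$ is positive definite. In [8] a rank hypothesis ensures this, but boundedness is known to suffice (see, e.g., [10, Section 2]). Indeed, $h^TH(x)h=0$ forces $\nabla f_i(x)^Th=h^TQ_ih=0$ for $i=1,\dots,m$. Then $x+\Re h\subset int(S)$, so $h=0$.

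The analytic center of $S$ is the minimizer of $P$. Proximity to it is measured by the Newton decrement

$$\delta(x)=\sqrt{g(x)^TH(x)^{-1}g(x)}.$$

The only tool we need is the following.

**Lemma.** *If $M$ is symmetric positive definite and $v\in\Re^n$, then*

$$v^TM^{-1}v=\max_{h\in\Re^n}\{2v^Th-h^TMh\}.$$

*Proof.* The expression in braces equals $v^TM^{-1}v-(h-M^{-1}v)^TM(h-M^{-1}v)$. ∎

Append $l\ge1$ copies of the shifted inequality $f_0(x)\le\gamma$ to the system. The resulting region $S_{l,\gamma}$ has barrier

$$P_l(x,\gamma)=P(x)-l\ln(\gamma-f_0(x)).$$

We write $\delta_l(x,\gamma)$ for the Newton decrement of $P_l(\cdot,\gamma)$ at $x$.

Fix $\epsilon\in(0,1)$ and $x^0\in int(S)$ with $\delta_0=\delta(x^0)<\epsilon$. Put

$$g_0=g(x^0),\quad H_0=H(x^0),\quad d_0=\nabla f_0(x^0),\quad \alpha=d_0^TH_0^{-1}g_0,\quad \theta=d_0^TH_0^{-1}d_0 .$$

The shift of [8] is defined when $\theta>0$, that is, when $d_0\neq0$:

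$$\gamma(l)=f_0(x^0)+\frac{l\,\theta}{\sqrt{\alpha^2+\theta\epsilon(1-\epsilon)}-\alpha}. \tag{1}$$

The claim to be proved is that $\delta_1(x^0,\gamma(1))\le\delta_l(x^0,\gamma(l))<\sqrt\epsilon$.

## 3. Results

Take any $\rho>0$ and set $\gamma_l=f_0(x^0)+l/\rho$. The new inequality has slack $l/\rho>0$ at $x^0$, so the gradient and Hessian of $P_l(\cdot,\gamma_l)$ there are

$$g_0+\rho d_0\qquad\text{and}\qquad H_0+\rho Q_0+\frac{\rho^2}{l}d_0d_0^T .$$

By the Lemma,

$$\delta_l^2(x^0,\gamma_l)=\max_h\Big\{2(g_0+\rho d_0)^Th-h^TH_0h-\rho\,h^TQ_0h-\frac{\rho^2}{l}(d_0^Th)^2\Big\}. \tag{2}$$

The expression in braces is nondecreasing in $l$, and deleting its last two terms cannot decrease it. After this deletion the Lemma evaluates the maximum, and we obtain

$$\delta_1^2(x^0,\gamma_1)\le\delta_l^2(x^0,\gamma_l)\le(g_0+\rho d_0)^TH_0^{-1}(g_0+\rho d_0)=\delta_0^2+2\alpha\rho+\theta\rho^2. \tag{3}$$

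When $d_0\ne0$, choose $\rho$ to be the positive root of $\theta\rho^2+2\alpha\rho=\epsilon(1-\epsilon)$, namely

$$\rho=\frac{\sqrt{\alpha^2+\theta\epsilon(1-\epsilon)}-\alpha}{\theta}.$$

Then $\gamma_l=\gamma(l)$ for every $l$, and the right side of (3) is $\delta_0^2+\epsilon-\epsilon^2<\epsilon$. This completes the proof of the following result.

**Theorem** (Sanchez, Oliveira and dos Santos [8]). *Let $f_0,\dots,f_m$ be convex quadratic functions, with $int(S)$ nonempty and bounded. Let $x^0\in int(S)$ satisfy $\delta(x^0)<\epsilon<1$ and $\nabla f_0(x^0)\ne0$, and define $\gamma(l)$ by (1). Then, for every integer $l\ge1$, the point $x^0$ is strictly feasible for $S_{l,\gamma(l)}$ and*

$$\delta_1(x^0,\gamma(1))\le\delta_l(x^0,\gamma(l))<\sqrt\epsilon .$$

The conditions $l\ge m$ and $m\ge n$ of [8] were not used. The remarks below are not needed for the proof.

**Remark 1 (vanishing gradient).** If $d_0=0$, then $\alpha=\theta=0$ and (1) is undefined. Inequality (3) still holds, and gives $\delta_l(x^0,\gamma)\le\delta_0$ for every $\gamma>f_0(x^0)$.

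**Remark 2 (other tolerances).** If $d_0\ne0$ and $c>0$, then (3) gives

$$\delta_l^2(x^0,\gamma_l)\le\delta_0^2+c\qquad\text{whenever}\qquad 0<\rho\le\frac{\sqrt{\alpha^2+\theta c}-\alpha}{\theta}.$$

In particular, any positive $c<\epsilon^2-\delta_0^2$ preserves the original tolerance $\epsilon$. For $Q_0=0$ and fixed $\rho$, the new Hessian tends to $H_0$ as $l\to\infty$. Hence the upper bound in (3) is the best one that does not depend on $l$ and $Q_0$.

**Remark 3 (a misprint).** In passing to weight one, [8] restates the shift with $\theta\epsilon$ under the root instead of $\theta\epsilon(1-\epsilon)$. Formula (1) is the one derived there and used in its algorithm, and the conclusion is false for the variant.

To see this, describe the square $[-1,1]^2$ by its four linear inequalities, and take $x^0=(1/3,0)$, $f_0(x)=x_2$ and $\epsilon=1/2$. Then

$$g_0=(3/4,0)^T,\qquad H_0=\mathrm{diag}(45/16,\,2),\qquad \delta_0^2=1/5<\epsilon^2,\qquad \alpha=0,\qquad\theta=1/2.$$

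The variant prescribes $\rho=1$. For every $l\ge1$ this gives

$$\delta_l^2(x^0,\gamma_l)=\frac15+\frac1{2+1/l}\ge\frac8{15}>\epsilon.$$

## 4. Applications

The interior feasibility problem asks for a point of $int(S)$ at which $f_0<0$. The algorithm proposed for it in [8] runs the method of centers from $x^0$, with initial level $\gamma(l)$. The Theorem shows that this start has proximity below $\sqrt\epsilon$. If the method requires proximity below $\epsilon$, Remark 2 supplies a suitable level. We make no new claim about the later iterations.

The proof also handles several convex quadratic functions $q_1,\dots,q_t$ at once. These may be a batch of new constraints or the objectives of a multi-objective problem. Put

$$u_k=\nabla q_k(x^0),\qquad d_0=u_1+\dots+u_t,$$

and define $\alpha$ and $\theta$ from this $d_0$. Choose $\rho$ as in the proof of the Theorem, or take any $\rho>0$ if $d_0=0$. Add each inequality

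$$q_k(x)\le q_k(x^0)+l_k/\rho$$

with its own weight $l_k\ge1$. At $x^0$ the new barrier has gradient $g_0+\rho d_0$ and Hessian

$$H_0+\sum_{k=1}^t\Big(\rho\,\nabla^2q_k+\frac{\rho^2}{l_k}u_ku_k^T\Big).$$

Every summand is positive semidefinite and can be deleted as in (2). The squared proximity of $x^0$ is therefore at most $\delta_0^2+2\alpha\rho+\theta\rho^2<\epsilon$, for every $t$.

## 5. Conclusions

When the slack of the added inequality is proportional to its weight, the weight enters formula (2) through a single term of known sign. Both inequalities of the theorem of [8] follow from this formula, with the original shift and constant. The same reasoning applies to any finite family of added convex quadratic inequalities.

## References

1. D. S. Atkinson and P. M. Vaidya. A cutting plane algorithm for convex programming that uses analytic centers. *Mathematical Programming*, 69:1–43, 1995.
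2. D. Den Hertog. *Interior point approach to linear, quadratic and convex programming: algorithms and complexity.* Kluwer Academic Publishers, 1994.
3. B. Feijoo, A. Sanchez, and C. C. Gonzaga. Maintaining closeness to the analytic center of a polytope by perturbing added hyperplanes. *Applied Mathematics and Optimization*, 35:139–144, 1997.
4. H. Hirai, H. Nieuwboer, and M. Walter. Interior-point methods on manifolds: theory and applications. arXiv:2303.04771, 2023.
5. Z.-Q. Luo and J. Sun. An analytic center based column generation algorithm for convex quadratic feasibility problems. *SIAM Journal on Optimization*, 9:217–235, 1998.
6. Y. Nesterov. Asymmetric long-step primal-dual interior-point methods with dual centering. arXiv:2503.10155, 2025.
7. Y. Nesterov and A. Nemirovskii. *Interior-point polynomial algorithms in convex programming.* SIAM, 1994.
8. A. Sanchez, P. R. Oliveira, and M. A. dos Santos. Recovery of the analytic center in perturbed quadratic regions and applications. Technical Report ES 508-99, PESC/COPPE, Federal University of Rio de Janeiro, 1999.
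9. F. Sharifi Mokhtarian and J.-L. Goffin. An analytic center quadratic cut method for the convex quadratic feasibility problem. *Mathematical Programming*, 93:305–325, 2002.
10. T. Zhang and Y. Xia. Sharp Dikin ellipsoid bounds at the analytic center of convex quadratic inequalities. arXiv:2612.34341, 2026.
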